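# One Potential for Both Players: A Short Convergence Proof for FTRL-ORW and Deep FTRL-ORW

Claude

*Autonomous unpublished manuscript*

## Abstract

FTRL-ORW (Meng et al. 2023) learns a Nash equilibrium of a two-player zero-sum extensive-form game using an entropy regularizer weighted by the opponent's average play. Its saddle-point gap after $T$ iterations is $O(\sqrt{\log T/T^{2/3}})$, plus $O(E)$ if each update is computed with error $E$. A regret analysis of this algorithm must follow, for each player, a regularizer that changes non-monotonically. We instead follow one number, the minimum of the sum of the two players' objectives. A single chain of inequalities bounds its decrease, and telescoping proves the exact and the inexact guarantee together. The proof is self-contained and uses no regret bound, convex duality, or induction on the game tree. It recovers the stated constants for every $T\ge3$ and removes the factor that depends on the size of the largest information set.

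## Introduction

Many algorithms for finding a Nash equilibrium (NE) of an imperfect information extensive-form game (IIEFG) are instances of *Follow-The-Regularized-Leader (FTRL)*. Meng et al. (2023) introduced a regularizer that can be estimated from sampled plays, the *Opponent Related Dilated Distance Generating Function (ORD-DGF)*. Their main result bounds the saddle-point gap of the resulting algorithm, FTRL-ORW (their Proposition 1), and of its inexact version, Deep FTRL-ORW (their Proposition 2).

Their text sets up the usual route to such a result, which has four parts:

1. Obtain strong convexity from the analysis of dilated functions by Hoda et al. (2010).
2. Establish a regret bound for FTRL with time-varying regularizers.
3. Control the variation of ORD-DGF, whose weights can both rise and fall.
4. Pass from each player's regret on perturbed losses to the true regret, and from the two regrets to the gap.

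Their proofs are in an appendix that we could not consult, and we know of no other published proof. Our point of comparison is therefore this route, carried out with the best tools we know.

We rely on three observations. First, ORD-DGF is an ordinary weighted entropy on the leaves, which replaces part 1. Second, it is nonpositive and linear in the opponent's strategy, so the contribution of past iterations to the objective can only increase. This replaces part 3. Third, when a strategy profile is played against itself, the two losses sum to zero. The minimum of the summed objectives therefore decreases slowly, and it bounds the gap directly. This replaces parts 2 and 4. The solver error enters the same computation through one triangle inequality.

## Related Work

**FTRL with Changing Regularizers** The general FTRL bound of McMahan (2017, Theorem 1) assumes nonnegative convex increments of the regularizer, which ORD-DGF need not have. The closest general result that applies is Lemma 1 of Orabona, Crammer, and Cesa-Bianchi (2015). It is proved with Fenchel conjugates and the duality between strong convexity and smoothness, and it supplies part 2 only. From this literature we keep the classical device of balancing a linear loss against quadratic growth around a minimizer.

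**Potentials for Zero-Sum Games** Our skew-symmetric form is the function of Nikaidô and Isoda (1955). The regularized gap is a known Lyapunov function for smoothed best responses (Hofbauer and Hopkins 2005; Chen et al. 2023). Nesterov (2009) uses a smoothed gap and a weighted product norm to analyze dual averaging for saddle points. Benaïm and Faure (2013) and Kwon and Mertikopoulos (2017) study vanishing smoothing. In these arguments the regularizer is fixed up to a scalar. Our contribution is to show that the potential method also handles ORD-DGF, at almost no extra cost.

**Dilated Entropy** Farina, Kroer, and Sandholm (2021) and Fiegel et al. (2023) relate dilated entropies to undilated ones. The leaf formula and the Cauchy–Schwarz step in our Lemma 1 appear in Fan, Kroer, and Farina (2024, Appendix D). We reprove them for completeness.

## Preliminaries

This section fixes the notation for games, then the constants that appear in the bounds.

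### Extensive-Form Games

**Sequence Form** Consider a finite two-player zero-sum IIEFG with perfect recall and positive chance probabilities. Player 0 minimizes, player 1 maximizes, and $\mathcal I_i$ is the collection of information sets (infosets) of player $i$. Let $\mathcal X$ and $\mathcal Y$ be the sequence-form polytopes (von Stengel 1996), whose points have entries in $[0,1]$. For $x\in\mathcal X$ and an infoset $I$ with parent sequence $\rho_I$, the action distribution at $I$ is $\tilde x_I=x_I/x_{\rho_I}$. It is arbitrary if $x_{\rho_I}=0$.

**Reach Probabilities** For a node $h$, let $x[h]$, $y[h]$ and $c[h]$ be the products of the action probabilities of player 0, player 1 and chance along the path to $h$. The first two are coordinates of $x$ and $y$. For $I\in\mathcal I_0$, put
$$p_I(y)=\sum_{h\in I}y[h]c[h],$$
which Meng et al. write as $y[I]c[I]$. The play reaches $I$ with probability $x_{\rho_I}p_I(y)$.

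**Saddle-Point Gap** The expected loss of player 0 is $\langle x,Ay\rangle$. The gap of a profile $w=(x,y)\in\mathcal W=\mathcal X\times\mathcal Y$ is
$$\varepsilon(w)=\max_{y'\in\mathcal Y}\langle x,Ay'\rangle-\min_{x'\in\mathcal X}\langle x',Ay\rangle .$$

### Constants and Conventions

**Constants** Let $B>0$ bound the entropy of every action distribution. The main text of Meng et al. does not define $\|A\|_\infty$ or $\Delta$, and we give them their standard meanings. We write $G_0=\|A\|_\infty$ and $G_1=\|A^\top\|_\infty$ for the induced norms, that is, the largest absolute row sums. We let
$$\Delta=\max_{\mathcal W}\langle x,Ay\rangle-\min_{\mathcal W}\langle x,Ay\rangle .$$
This is at most the range of the leaf payoffs, so our bounds also hold for the $\Delta$ of Farina, Kroer, and Sandholm (2020). We exclude the trivial case $A=0$. If a player has no infoset, that player's terms are omitted throughout.

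**Strong Convexity** A function $f$ on a convex set is $\mu$-strongly convex if, for all $v,w$ and $s\in[0,1]$,
$$f((1-s)v+sw)\le(1-s)f(v)+sf(w)-\tfrac\mu2s(1-s)\|w-v\|^2 .$$
If $v$ minimizes $f$, the left side is at least $f(v)$. Subtracting $f(v)$, dividing by $s$ and letting $s\to0$ gives
$$f(w)\ge f(v)+\tfrac\mu2\|w-v\|^2. \tag{1}$$

## FTRL-ORW

We begin by rewriting ORD-DGF on the leaves. We then merge the two players' updates into one minimization, and end with the convergence guarantee.

### ORD-DGF on the Leaves

With $0\log0=0$, the ORD-DGF of player 0 against $y$ is
$$d_0(x,y)=\sum_{I\in\mathcal I_0}x_{\rho_I}\,p_I(y)\sum_a\tilde x_{Ia}\log\tilde x_{Ia}.$$
The function $d_1(y,x)$ of player 1 is defined symmetrically, and the next lemma applies to it as well. All deferred proofs are in the Appendix.

**Lemma 1** *We have $-B|\mathcal I_0|\le d_0\le0$ and, summing over the leaves $z$,*
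$$d_0(x,y)=\sum_z y[z]c[z]\;x[z]\log x[z]. \tag{2}$$
*The function $d_0$ is continuous, linear in $y$, and convex in $x$. If $y$ is fully mixed, then $d_0(\cdot,y)$ is strongly convex for $\|\cdot\|_1$ with modulus $\big(\sum_{I\in\mathcal I_0}1/p_I(y)\big)^{-2}$.*

Fix a reference profile $\hat w=(\hat x,\hat y)$ and any $\Upsilon>0$ such that $d_0(\cdot,\hat y)$ and $d_1(\cdot,\hat x)$ are $\Upsilon$-strongly convex for $\|\cdot\|_1$. By Lemma 1, every fully mixed $\hat w$ admits such a constant.

### One Objective for Both Players

Let $\lambda_t=t^{-1/3}$, and let $\eta_0,\eta_1>0$ be the players' step sizes. Given the iterates $w^t=(x^t,y^t)$, define
$$m^t=(1-\lambda_t)w^t+\lambda_t\hat w,\qquad(\dot x^t,\dot y^t)=\frac1t\sum_{\tau\le t}m^\tau,\qquad\bar w=\frac1T\sum_{t\le T}w^t .$$
Starting from any $w^1$, FTRL-ORW (Eq. (9) of Meng et al.) takes $x^{t+1}$ and $y^{t+1}$ to be the minimizers of
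$$t\langle x,A\dot y^t\rangle+\frac{d_0(x,\dot y^t)}{\eta_0}\qquad\text{and}\qquad-t\langle\dot x^t,Ay\rangle+\frac{d_1(y,\dot x^t)}{\eta_1}.$$
For profiles $w=(x,y)$ and $w'=(x',y')$, set
$$g(w,w')=\langle x,Ay'\rangle-\langle x',Ay\rangle,\qquad D(w,w')=\frac{d_0(x,y')}{\eta_0}+\frac{d_1(y,x')}{\eta_1}.$$
Then $\varepsilon(w')=-\min_wg(w,w')$ and $\Delta=\max|g|$. Both $g$ and $D$ are linear in $w'$, so the sum of the two objectives is
$$F_t(w)=\sum_{\tau\le t}\Big[g(w,m^\tau)+\frac1tD(w,m^\tau)\Big]. \tag{3}$$
We denote its minimizer on $\mathcal W$ by $w^{t+1,*}$. FTRL-ORW is the rule $w^{t+1}=w^{t+1,*}$, and our potential is $V_t=\min_{\mathcal W}F_t$.

### Convergence of FTRL-ORW

The bound of Meng et al. does not display the step sizes. They must be tuned, since the updates ignore the payoffs as $\eta_i\to0$. We take
$$\eta_i=\frac{2\sqrt{\Upsilon B|\mathcal I_i|\log T}}{G_i\,T^{2/3}}. \tag{4}$$
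Arbitrary step sizes are covered by Eq. (9) in the Appendix.

**Proposition 1** *The regularizers $d_0(\cdot,\dot y^t)$ and $d_1(\cdot,\dot x^t)$ are $\lambda_t\Upsilon$-strongly convex for $\|\cdot\|_1$. For $T\ge3$, FTRL-ORW with the step sizes (4) satisfies*
$$\varepsilon(\bar w)\le3\Big(G_0\sqrt{|\mathcal I_0|}+G_1\sqrt{|\mathcal I_1|}\Big)\sqrt{\frac{B\log T}{\Upsilon T^{2/3}}}+\frac{4\Delta}{T^{1/3}}. \tag{5}$$

Eq. (10) of Meng et al. has $BC$ in place of $B$, where $C\ge1$ is the number of nodes in the largest infoset. It therefore follows from (5).

## Deep FTRL-ORW

Deep FTRL-ORW computes each update approximately by reinforcement learning. The guarantee depends only on the accuracy of the output. The objective $F_t$ is still given by (3), built from the strategies actually produced.

**Proposition 2** *Let $T\ge3$ and use the step sizes (4). Suppose $w^1,\dots,w^T\in\mathcal W$ satisfy $\|x^t-x^{t,*}\|_1\le E$ and $\|y^t-y^{t,*}\|_1\le E$ for $2\le t\le T$. Then*
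$$\varepsilon(\bar w)\le3\Big(G_0\sqrt{|\mathcal I_0|}+G_1\sqrt{|\mathcal I_1|}\Big)\sqrt{\frac{B\log T}{\Upsilon T^{2/3}}}+\frac{4\Delta}{T^{1/3}}+(G_0+G_1)E. \tag{6}$$

This implies Eq. (17) of Meng et al., again because $C\ge1$.

## Conclusions

Both convergence guarantees for FTRL-ORW follow from a one-step estimate on the minimum of the summed objectives. The dependence of the regularizer on the opponent causes no difficulty, because it is linear and the regularizer has a fixed sign. The argument also provides explicit step sizes and shows that the factor $C$ is unnecessary.

## Appendix

### Proof of Lemma 1

Each weight $x_{\rho_I}p_I(y)$ is a probability, which gives the bounds on $d_0$. The play takes action $a$ at $I$ with probability $x_{Ia}p_I(y)$. Hence $d_0(x,y)$ is the expected sum of $\log\tilde x_{Ia}$ over the moves of player 0. On a play ending at $z$, this sum is $\log x[z]$. This proves (2), and with it continuity, linearity and convexity.

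Now let $y$ be fully mixed. Put $q_z=y[z]c[z]$, and for $x,x'\in\mathcal X$ put $\xi=x'-x$ and $N=\sum_zq_z|\xi[z]|$. For $0<s<1$ we have $\sum_zq_z(x+s\xi)[z]=1$, so Cauchy–Schwarz gives
$$\frac{d^2}{ds^2}\,d_0(x+s\xi,y)=\sum_{z:\,\xi[z]\ne0}\frac{q_z\,\xi[z]^2}{(x+s\xi)[z]}\ge N^2 .$$
The change $p_I(y)\xi_{Ia}$ in the probability of taking $a$ at $I$ is the sum of $q_z\xi[z]$ over the leaves that follow $(I,a)$. For fixed $I$ these sets of leaves are disjoint, so $\|\xi_I\|_1\le N/p_I(y)$. Summing over $I$ gives the stated modulus. ∎

### Proof of Propositions 1 and 2

The strategy $\dot y^t$ is a convex combination of strategies in which $\hat y$ has weight $\frac1t\sum_{\tau\le t}\lambda_\tau\ge\lambda_t$. Since $d_0$ is linear in $y$ and convex in $x$, the function $d_0(\cdot,\dot y^t)$ is $\lambda_t\Upsilon$-strongly convex. The same holds for player 1. It remains to prove (6), since (5) is the case $E=0$.

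**Setup** Define
$$\|w\|=G_0\|x\|_1+G_1\|y\|_1,\qquad M=\sum_{i=0,1}\frac{B|\mathcal I_i|}{\eta_i},\qquad L=\sum_{i=0,1}\frac{\eta_iG_i^2}{\Upsilon},\qquad e=(G_0+G_1)E .$$
Then $-M\le D\le0$, and $\|w^t-w^{t,*}\|\le e$ for $2\le t\le T$. By Cauchy–Schwarz,
$$\|w\|^2\le L\Upsilon\big(\|x\|_1^2/\eta_0+\|y\|_1^2/\eta_1\big),$$
so $D(\cdot,\hat w)$ is $1/L$-strongly convex and $F_t$ is $\lambda_t/L$-strongly convex for this norm. Since strategies have entries in $[0,1]$,
$$|g(w,w')|=\big|\langle x-x',Ay'\rangle-\langle A^\top x',y-y'\rangle\big|\le\|w-w'\|. \tag{7}$$

**The Potential** Fix $1\le t<T$ and $w\in\mathcal W$, and let $r=\|w-w^{t+1,*}\|$. By (7) and the triangle inequality,
$$g(w,m^{t+1})=(1-\lambda_{t+1})\,g(w,w^{t+1})+\lambda_{t+1}\,g(w,\hat w)\ge-r-e-\lambda_{t+1}\Delta .$$
Because $D\le0$, replacing $1/t$ by $1/(t+1)$ does not decrease any term of (3). Using this, then (1), and then minimizing over $r$,
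$$\begin{aligned}
F_{t+1}(w)&\ge F_t(w)+g(w,m^{t+1})-\frac M{t+1}\\
&\ge V_t+\frac{\lambda_t}{2L}r^2-r-e-\lambda_{t+1}\Delta-\frac M{t+1}\\
&\ge V_t-\frac L{2\lambda_t}-e-\lambda_{t+1}\Delta-\frac M{t+1}.
\end{aligned} \tag{8}$$
The last line is thus a lower bound on $V_{t+1}$. At the start, $V_1\ge-\lambda_1\Delta-M$, since $\lambda_1=1$. At the end, $D\le0$ gives, for every $w$,
$$T\,g(w,\bar w)=\sum_{t\le T}\Big[g(w,m^t)+\lambda_t\big(g(w,w^t)-g(w,\hat w)\big)\Big]\ge V_T-2\Delta\sum_{t\le T}\lambda_t .$$
Minimizing over $w$ and telescoping (8), we obtain, for all step sizes,
$$T\varepsilon(\bar w)\le M\sum_{t\le T}\frac1t+\frac L2\sum_{t<T}\frac1{\lambda_t}+3\Delta\sum_{t\le T}\lambda_t+Te. \tag{9}$$

**The Constants** For $T\ge3$, comparison with integrals gives
$$\sum_{t\le T}\frac1t\le\frac{11}6+\log\frac T3\le\frac74\log T,\qquad\sum_{t<T}t^{1/3}\le\frac34T^{4/3},\qquad\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}.$$
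Let $K=\big(G_0\sqrt{|\mathcal I_0|}+G_1\sqrt{|\mathcal I_1|}\big)\sqrt{B/\Upsilon}$. The step sizes (4) give $M=KT^{2/3}/(2\sqrt{\log T})$ and $L=K^2/M$, so (9) yields
$$\varepsilon(\bar w)\le\frac{\big(\frac78+\frac34\big)K\sqrt{\log T}+\frac92\Delta}{T^{1/3}}+e. \tag{10}$$
Finally, (1) applied to $D(\cdot,\hat w)$ shows that every profile is within distance $\sqrt{2LM}=\sqrt2K$ of the minimizer of that function. By (7), $\Delta$ is at most the diameter of $\mathcal W$. Since $\frac{11}8\sqrt{\log3}>1.44>\sqrt2$, we get
$$\tfrac12\Delta\le\sqrt2K\le\tfrac{11}8K\sqrt{\log T}.$$
The numerator in (10) is therefore at most $3K\sqrt{\log T}+4\Delta$, which proves (6). ∎
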